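# Nonparametric Estimation of Binary Network Dynamics at Marginal Stability: A Sharp Sample Complexity Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider a network of $p$ binary nodes that update independently given the current state, each according to an unknown function of that state. The gain of the network is the largest total influence received by a node. We prove that if the gain is at most one and every node satisfies an aperiodicity condition, then $O(\log p)$ observations from one trajectory suffice to estimate the transition probabilities of all nodes along that trajectory to any fixed accuracy. No linearity, sparsity, excitation or mixing is assumed. The implied constant is of tower type in the accuracy. The threshold is sharp: for every gain bound above one, a sufficiently small fixed accuracy requires $e^{\Omega(p)}$ observations. Without aperiodicity, no polynomial in $p$ of accuracy-independent degree suffices. The upper bound follows from a structure theorem, by which each node is close to a slowly drifting lookup table on a bounded number of recent bits.**

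***Index Terms*— Discrete state-space dynamical systems, Marginal stability, Nonparametric identification, Sample complexity**

## I. Introduction

A central finding of non-asymptotic system identification is that linear systems can be learned from one trajectory without mixing, up to and including marginal stability [1], [2]. Bounds for nonlinear systems depend on the complexity of the model class and usually on a stability or mixing property [3], [4]. Both dependencies are severe for networks of binary variables. A network with $p$ nodes has $2^p$ states, so general results for Markov chains [5] require exponentially many observations. Moreover, basic examples such as the voter model are not ergodic.

The usual remedy is a parametric structure. In the Bernoulli Autoregressive (BAR) model [6], node $i$ takes the value one with probability $\mathbf a_i^\top X(t)+c_i$. Xie, Katselis, Beck and Srikant [7] showed that, on a bounded parameter set, these parameters can be estimated to Frobenius error $\epsilon$ from $O(p^5\log p/((1-r)^2\epsilon^2))$ stationary observations, where $r$ is the Dobrushin coefficient of the chain. Their model is linear, and the influences on each node sum to at most one. In this note, we ask whether the second property can take the place of the first. We study

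$$X_i(t+1)\sim \mathrm{Ber}\big(f_i(X(t))\big),\qquad i\in[p],$$

where the $f_i:\{0,1\}^p\to[0,1]$ are unknown. The influence $a_{ij}$ is the largest change of $f_i$ caused by flipping bit $j$, and the *gain* is $\max_i\sum_j a_{ij}$. Gain one corresponds to marginal stability: perturbations do not grow on average, but they may last forever.

Earlier guarantees for binary networks assume a specific form of the dynamics. Examples are sparse linear or generalized linear rules [6], [8], [9], the linear voter model [10], [11], and Glauber dynamics of bounded degree [12]. Oracle inequalities [13] allow general rules, but contain an approximation error that must be controlled separately. Approximation by functions of few coordinates is well understood under product measures [14], [15]. Influence inequalities and low-degree approximations have been extended to weakly dependent measures [16], [17]. A marginally stable network need not produce such a measure.

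Our main result holds when the gain is at most one and each node is aperiodic, meaning that it either has some inertia or receives total influence bounded away from one. We show that $C\log(p/\delta)$ observations suffice to estimate every $f_i$ along the trajectory with mean square error $\epsilon$, with probability $1-\delta$ and from any initial state. The constant $C$ depends only on $\epsilon$ and the aperiodicity parameter. If the $f_i$ are also bounded away from zero and one, the same order of observations identifies all edges whose effect along the trajectory exceeds a fixed level. We complement this with lower bounds:

| Gain bound | Aperiodicity | Observations needed |
|---|---|---|
| $1$ | assumed | $\Theta(\log p)$, for small fixed $\epsilon$ |
| any $\kappa>1$ | assumed | $e^{\Theta(p)}$, for small fixed $\epsilon$ |
| $1$ | not assumed | at least $(p/2k)^k$, for $\epsilon<1/(64k^2)$ and large $p$ |

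These results concern the dependence on $p$ at fixed accuracy per node. Our constant $C$ is of tower type, and we do not improve the Frobenius bound of [7] for the linear model.

## II. Preliminaries

Let $U_i(t)$ be independent uniform variables on $[0,1]$. Let $X(0)\sim\mu$ be independent of them, and set

$$X_i(t+1)=\mathbb 1\{U_i(t+1)\le f_i(X(t))\}. \tag{1}$$

We write $\mathcal F_t$ for the history up to time $t$, and $(\mathsf K\phi)(x)=E[\phi(X(1))\mid X(0)=x]$. Let $\partial_j\phi(x)$ be the value of $\phi$ with $x_j$ set to one, minus its value with $x_j$ set to zero. The influence matrix $A$ has entries $a_{ij}=\max_x|\partial_jf_i(x)|$ and rows $a_i$.

For $\kappa\ge1$ and $\theta\in[0,1)$, the class $\mathcal N_p(\kappa,\theta)$ consists of all networks with gain at most $\kappa$ in which every node $i$ satisfies at least one of the *aperiodicity conditions*

$$\min_x\partial_if_i(x)\ge\theta\quad\text{(inertia)},\qquad \sum_ja_{ij}\le1-\theta\quad\text{(leakage)}. \tag{2}$$

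Throughout, $p\ge2$. The class $\mathcal N_p(1,\theta)$ has $p2^p$ free parameters. For suitable $\theta>0$, it contains the bounded BAR class of [7, Lemma 2]. It contains every voter model with self-weights at least $\theta$, with or without noise. It also contains asynchronous versions of all networks of gain at most one. Indeed, if each node applies its rule with probability $\alpha<1/2$ and otherwise keeps its value, the resulting network has inertia $1-2\alpha$. The class $\mathcal N_p(1,0)$ consists of all networks of gain at most one.

An estimator constructs functions $\hat f_{i,t}:\{0,1\}^p\to[0,1]$ from $X(0),\dots,X(t-1)$. Equivalently, $\hat f_{i,t}(X(t))$ is any function of $X(0),\dots,X(t)$. Most states are never visited and the stationary measure need not be unique, so we measure the error by

$$R_i(T)=\frac1T\sum_{t=0}^{T-1}\Big(\hat f_{i,t}(X(t))-f_i(X(t))\Big)^2 .$$

A *weight vector* is a nonnegative row vector $w$ with $\|w\|_1\le1$. Put $d_w(x,y)=\sum_jw_j|x_j-y_j|$, and call $\phi$ *$w$-Lipschitz* if $|\phi(x)-\phi(y)|\le d_w(x,y)$. A *coupled pair* $(X,X')$ consists of two solutions of (1) with the same uniform variables, as in the classical coupling of [18]. Let $D_j(t)=|X_j(t)-X'_j(t)|$, and define the *loss*

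$$\ell_j(x,x')=d_{a_j}(x,x')-|f_j(x)-f_j(x')|\ge0 .$$

Then

$$E[D(t+1)\mid X(t),X'(t)]=AD(t)-\ell(X(t),X'(t)). \tag{3}$$

In particular, if $\phi$ is $w$-Lipschitz, then $\mathsf K\phi$ is $wA$-Lipschitz.

Our estimator has parameters $\eta\in(0,1)$ and $B\in\mathbb N$. A *template* is a list of $h\le B$ pairs $(j_a,u_a)\in[p]\times\{0,\dots,B-1\}$, possibly empty or with repetitions. Its *pattern* at time $t$ is $Z(t)=(X_{j_a}(t-u_a))_{a\le h}$, where $X(t)=0$ for $t<0$. The estimator treats each node $i$ separately:

1. Each template of size $h$ divides time into consecutive blocks of length
$$W(h)=\lceil4^{h+1}/\eta^2\rceil. \tag{4}$$
It predicts $X_i(t+1)$ by the average of $X_i(s+1)$ over the times $s<t$ in the current block with $Z(s)=Z(t)$. If there are none, it predicts $1/2$.
2. The estimate $\hat f_{i,t}(X(t))$ is the weighted average of these predictions. A template whose past squared prediction errors sum to $L$ has weight proportional to $e^{-L/2}$.

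There are at most $(pB+1)^B$ templates, so the running time is polynomial in $p$ and $T$ for fixed parameters. We use the inequalities of Hoeffding, Azuma and McDiarmid in their standard forms [19], [20].

## III. Main Results

We first show that $f_i(X(t))$ is nearly determined by a few recent bits together with the state at an earlier time. We then show that the effect of this earlier state changes slowly.

For $\eta\in(0,1)$, define

$$h_0=0,\qquad \tau_s=\frac{\eta^24^{-s-1}}{h_s+1},\qquad h_{s+1}=h_s+\lceil1/\tau_s\rceil .$$

*Proposition 1:* Suppose that the gain is at most one, and fix a node $i$. For $s\ge0$, there exist sets $H_s\subseteq[p]$ with $\sum_{u<s}|H_u|\le h_s$, numbers $q_s\ge0$ with $\sum_sq_s\le1$, weight vectors $w_s$, and functions $g_s(z,x)\in[0,1]$ that are $w_s$-Lipschitz in $x$, with the following property. Let $Z_s(t)=(X_j(t-u):0\le u<s,\ j\in H_u)$. For every $\mu$ and all $s\le s'\le t$,

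$$E_\mu\Big|f_i(X(t))-(\mathsf K^{s'-s}g_s)\big(Z_s(t),X(t-s')\big)\Big|\le\eta+\sum_{u=s}^{s'-1}q_u, \tag{5}$$

where $\mathsf K$ acts on the second argument.

The proof is in Appendix A. At gain one, the dependence on $X(t-s')$ in (5) need not decay as $s'$ grows. To understand it, we must describe the disagreements that can persist in a coupled pair. The next lemma shows that, at a node with inertia, a disagreement cannot reverse its sign without a loss in (3).

*Lemma 1:* Suppose that node $j$ has inertia $\theta>0$. For every coupled pair and $n\ge1$, the probability that $X_j-X'_j$ takes both values $+1$ and $-1$ during the times $0,\dots,n$ is at most

$$(2/\theta)^n\,\big[A^nED(0)-ED(n)\big]_j .$$

The proof is in Appendix B. When the gain is at most one, the total loss is bounded. Persistent disagreements therefore keep their signs for long periods, and so they are visible in time averages. A trajectory and a short time shift of it have nearly the same time averages, which leads to the following result. Define

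$$\Delta_{w,S}(x,x')=E\,d_w(X(S),X'(S))$$

for the coupled pair started at $(x,x')$.

*Proposition 2:* For $\eta,\theta\in(0,1)$ and $W\in\mathbb N$, there is an integer $S_*=S_*(\eta,\theta,W)$ with the following property. For every network in $\mathcal N_p(1,\theta)$, every $\mu$, every weight vector $w$, all $S,N\ge S_*$ and all $0\le v\le W$,

$$\frac1N\sum_{t=0}^{N-1}E_\mu\,\Delta_{w,S}\big(X(t),X(t+v)\big)\le10\eta .$$

The proof is in Appendix C. The two propositions give the structure theorem.

*Theorem 1:* Let $\eta,\theta\in(0,1)$, and let $W:\mathbb N\cup\{0\}\to\mathbb N$ be any function. There is $B=B(\eta,\theta,W)$, independent of $p$, such that the following holds. For every network in $\mathcal N_p(1,\theta)$ and every node $i$, there exist a template of size $h\le B$ with pattern $Z(t)$, a lag $s'\le B$, and a function $\Gamma:\{0,1\}^h\times\{0,1\}^p\to[0,1]$ such that, for every $\mu$, the tables $\Gamma_t=\Gamma(\cdot,X(t-s'))$ satisfy

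$$E_\mu\big|f_i(X(t))-\Gamma_t(Z(t))\big|\le2\eta\qquad(t\ge B), \tag{6}$$

$$\frac1N\sum_{t=B}^{B+N-1}E_\mu\|\Gamma_{t+v}-\Gamma_t\|_\infty\le10\eta\qquad(N\ge B,\ 0\le v\le W(h)). \tag{7}$$

*Proof:* Set $s_0=0$ and $s_{l+1}=s_l+S_*(\eta,\theta,W(h_{s_l}))$. Let $L=\lceil1/\eta\rceil$ and $B=h_{s_L}\ge s_L$. Since $\sum_uq_u\le1$, some $l<L$ satisfies $\sum_{s_l\le u<s_{l+1}}q_u\le\eta$. Put $s=s_l$, $s'=s_{l+1}$ and $h=h_s$. Take the template of $Z_s(t)$, padded to size $h$ with entries that $\Gamma$ ignores, and let $\Gamma=\mathsf K^{s'-s}g_s$. Then (6) follows from (5).

Every $g_s(z,\cdot)$ is $w_s$-Lipschitz, so

$$\max_z|\Gamma(z,x)-\Gamma(z,x')|\le\Delta_{w_s,s'-s}(x,x').$$

Proposition 2, applied with the law of $X(B-s')$ as initial measure, gives (7). ■

Because $W$ is arbitrary, the table can be required to stay nearly constant for much longer than it takes to learn it. This yields our main result.

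*Theorem 2:* For $\epsilon,\theta\in(0,1)$, there are parameters $\eta,B$ and a constant $C$, all depending only on $(\epsilon,\theta)$, such that the estimator of Section II satisfies

$$P_\mu\Big(\max_{i\in[p]}R_i(T)\le\epsilon\Big)\ge1-\delta\qquad\text{when}\qquad T\ge C\log(p/\delta),$$

for every network in $\mathcal N_p(1,\theta)$, every initial measure $\mu$ and every $\delta\in(0,1)$.

*Proof:* Let $\eta=\epsilon/100$, and take $B$ from Theorem 1 for the function (4). Fix $i$ and the template supplied by that theorem. Write $W=W(h)$, $Y_t=X_i(t+1)$, $m_t=f_i(X(t))$ and $\hat m_t=\hat f_{i,t}(X(t))$. For a block $I$ of this template, let

$$e(I)=\min_{g:\{0,1\}^h\to[0,1]}\ \sum_{t\in I}|g(Z(t))-m_t| .$$

If $I$ starts at time $B$ or later, averaging over the choices $g=\Gamma_s$, $s\in I$, gives

$$e(I)\le\sum_{t\in I}|\Gamma_t(Z(t))-m_t|+\frac2W\sum_{t\in I}\sum_{v=1}^{W-1}\|\Gamma_{t+v}-\Gamma_t\|_\infty .$$

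Let $N$ be the smallest multiple of $W$ with $N\ge(B+W)/\eta$. Let $G_k\in[0,N]$ be the sum of $e(I)$ over the blocks in $[kN,(k+1)N)$. The blocks starting before $kN+B$ contribute at most $\eta N$. For the others, apply (6) and (7) to the chain started at $X(kN)$. This gives $E[G_k\mid\mathcal F_{kN}]\le23\eta N$. For $T\ge N$ and $Q=\lceil T/N\rceil$, Azuma's inequality shows that

$$\sum_{k<Q}G_k\le24\eta NQ\le48\eta T \tag{8}$$

with probability at least $1-e^{-2\eta^2T/N}$.

Next, for $y_1,\dots,y_n\in[0,1]$ with running averages $\bar y_k$ and $\bar y_0=1/2$,

$$\sum_{k=1}^n(y_k-\bar y_{k-1})^2-\min_c\sum_{k=1}^n(y_k-c)^2=\sum_{k=1}^n\frac{(y_k-\bar y_{k-1})^2}{k}\le2\sqrt n . \tag{9}$$

On each block, the squared prediction error of the template therefore exceeds that of any fixed table by at most $2^{h+1}\sqrt W\le\eta W$. For the square loss on $[0,1]$, exponential weighting at rate $1/2$ among $n$ predictors has cumulative error at most $2\log n$ above that of the best one [19, Sec. 3.3]. Since this loss is $2$-Lipschitz, on the event (8) we obtain

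$$\sum_{t<T}\big[(Y_t-\hat m_t)^2-(Y_t-m_t)^2\big]\le2B\log(pB+1)+2\eta T+96\eta T .$$

The left side equals $TR_i(T)-2\sum_{t<T}(Y_t-m_t)(\hat m_t-m_t)$. The subtracted term is a sum of martingale differences, and it is at most $\eta T$ with probability at least $1-e^{-\eta^2T/2}$. Hence $R_i(T)\le100\eta$ once $\eta T\ge2B\log(pB+1)$. A union bound over $i$ completes the proof, since $N$ is bounded in terms of $(\epsilon,\theta)$. ■

Several ingredients of the argument have precedents. Proposition 1 applies, one time step at a time, the separation into influential and negligible coordinates familiar from junta theorems [14], [15]. Proposition 2 is a stochastic counterpart of Ishikawa's theorem [21], by which successive iterates of an averaged nonexpansive map approach each other along bounded orbits. That theorem gives no dimension-free bound here, because nodes hesitate independently and the probability that all of them do so can be exponentially small. Lemma 1 overcomes this difficulty. The choice of a time scale in Appendix C is the usual argument for local stability of ergodic averages [22]. The arbitrary function $W$ in Theorem 1 follows the strong regularity lemma [23].

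Finally, persistent excitation allows us to estimate the edges as well.

*Corollary 1:* Consider the networks in $\mathcal N_p(1,\theta)$, $\theta>0$, with $\gamma\le f_j\le1-\gamma$ for all $j$, where $\gamma>0$. Use the estimator of Theorem 2 with accuracy $\epsilon'=\gamma\epsilon/6$. For every $\mu$ and $T\ge C(\epsilon,\theta,\gamma)\log(p/\delta)$, with probability at least $1-\delta$,

$$\max_{i,j}\frac1T\sum_{t<T}\Big(\partial_j\hat f_{i,t}(X(t))-\partial_jf_i(X(t))\Big)^2\le\epsilon .$$

*Proof:* Let $e_t=\hat f_{i,t}-f_i$. For $t\ge1$, condition on $\mathcal F_{t-1}$ and on all coordinates of $X(t)$ except the $j$-th. The conditional variance of $e_t(X(t))$ is at least $\frac\gamma2(\partial_je_t(X(t)))^2$. Thus the variables

$$\tfrac\gamma2(\partial_je_t(X(t)))^2-e_t(X(t))^2\in[-1,1]$$

have nonpositive conditional means for $t\ge1$. Their sum over $t<T$ is at most $1+\epsilon'T$ with probability at least $1-e^{-\epsilon'^2T/2}$. Combine this with $R_i(T)\le\epsilon'$ and $T\ge1/\epsilon'$, and take a union bound over $(i,j)$. ■

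For a BAR model, $\partial_jf_i$ is the constant $a_{ij}$. In general, select the pairs for which the root mean square of $\partial_j\hat f_{i,t}(X(t))$ exceeds $\sqrt\epsilon$. On the event of the corollary, this returns no false edge, and it returns every edge whose true root mean square effect exceeds $2\sqrt\epsilon$.

*Remark:* The recursions in Theorem 1 and Appendix C bound the constant in Theorem 2 by a tower of exponentials of height $O(\epsilon^{-3})$, with $1/\theta$ at the top.

## IV. Lower Bounds

Let $T^*(p,\epsilon;\kappa,\theta)$ be the least $T$ for which some estimator achieves $\max_iE_\mu R_i(T)\le\epsilon$ for all networks in $\mathcal N_p(\kappa,\theta)$ and all $\mu$. Theorem 2, with accuracy and failure probability $\epsilon/2$, gives $T^*=O(\log p)$ for $\kappa=1$ and fixed $\epsilon,\theta>0$. Applying (9) separately at each state gives $T^*\le\lceil4^{p+1}/\epsilon^2\rceil$ in all cases.

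*Theorem 3:* Fix $\theta\in(0,1)$. Each of the following holds for all sufficiently large $p$.

(a) There is $c=c(\theta)>0$ such that $T^*(p,\epsilon;1,\theta)\ge c\log p$ for $\epsilon<(1-\theta)^3/32$.

(b) For every $\kappa>1$, there are $c,\epsilon_0>0$, depending only on $(\kappa,\theta)$, such that $T^*(p,\epsilon;\kappa,\theta)\ge e^{cp}$ for $\epsilon<\epsilon_0$.

(c) For every fixed integer $k\ge1$, $T^*(p,\epsilon;1,0)\ge(p/2k)^k$ for $\epsilon<1/(64k^2)$.

The proof is in Appendix D. Part (a) uses only BAR models. In part (b), every node has inertia and all $f_i$ stay at least $(1-\theta)/4$ away from zero and one. The exponential cost is therefore not caused by a lack of noise.

## V. Conclusion

For aperiodic binary networks, gain one is the exact boundary between logarithmic and exponential sample complexity for estimating transition probabilities along a trajectory to small fixed accuracy. The boundary itself lies on the logarithmic side, although the network may never forget its initial state. It remains open whether the tower dependence on the accuracy can be removed, and whether polynomially many observations suffice at each fixed accuracy without aperiodicity.

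## Appendix

### A. Proof of Proposition 1

Start with $w_0=a_i$ and $g_0=f_i$, and define

$$H_s=\{j:w_s(j)>\tau_s\},\qquad q_s=\sum_{j\in H_s}w_s(j),\qquad w_{s+1}=w_s^\circ A,$$

where $w_s^\circ$ is $w_s$ with its entries in $H_s$ set to zero. Then $\|w_{s+1}\|_1\le\|w_s\|_1-q_s$. Hence each $w_s$ is a weight vector, $\sum_sq_s\le1$, and $|H_s|\le1/\tau_s$.

For $z'\in\{0,1\}^{H_s}$, let $y[z']$ denote the state $y$ with its coordinates in $H_s$ overwritten by $z'$. Set

$$g_{s+1}((z,z'),x)=E\big[g_s(z,X(1)[z'])\mid X(0)=x\big].$$

By induction, $y\mapsto g_s(z,y[z'])$ is $w_s^\circ$-Lipschitz, so $g_{s+1}$ is $w_{s+1}$-Lipschitz in $x$. Overwriting changes $g_s$ by at most $q_s$, and $\mathsf K$ does not increase the supremum norm. Therefore, for all $z,z'',x$,

$$\big|g_{s'}((z,z''),x)-(\mathsf K^{s'-s}g_s)(z,x)\big|\le\sum_{u=s}^{s'-1}q_u. \tag{10}$$

Now fix $u<t$, and condition on $X(t-u-1)$ and on $z'=(X_j(t-u))_{j\in H_u}$. The remaining coordinates of $X(t-u)$ are independent, and their law does not depend on $z'$. Thus, for each fixed $z$,

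$$g_u(z,X(t-u))-g_{u+1}((z,z'),X(t-u-1))$$

is a centered function of independent bits. Its squared bounded differences sum to at most $\sum_{j\notin H_u}w_u(j)^2\le\tau_u$, so it is sub-Gaussian with variance factor $\tau_u/4$. There are at most $2^{h_u}$ values of $z$. The expected maximum of its absolute value over $z$ is therefore at most

$$\sqrt{\tfrac12\tau_u(h_u+1)\log2}\le\eta2^{-u-1}.$$

This maximum also bounds the value at $z=Z_u(t)$, although that pattern is observed later. Summing over $u<s'$ gives

$$E_\mu\big|f_i(X(t))-g_{s'}(Z_{s'}(t),X(t-s'))\big|\le\eta .$$

Together with (10), this proves (5). ■

### B. Proof of Lemma 1

Let $\lambda(u)=E\ell(X(u),X'(u))$. By (3),

$$\Lambda(n):=A^nED(0)-ED(n)=\sum_{u<n}A^{n-1-u}\lambda(u).$$

Since $a_{jj}\ge\theta$ and all terms are nonnegative,

$$\Lambda_j(n)\ge\theta^{n-u}\Lambda_j(u)\quad(u\le n),\qquad \Lambda_j(n)\ge\sum_{u<n}\theta^{n-1-u}\lambda_j(u). \tag{11}$$

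Suppose first that the initial states are deterministic, with $(X_j(0),X'_j(0))=(1,0)$. Define a second pair $(Y,Y')$ with the same initial states and the same uniform variables, except that $(Y_j,Y'_j)$ is held at $(1,0)$. Let

$$\psi(u)=f_j(Y(u))-f_j(Y'(u)),\qquad \rho=\inf\{u\ge0:\psi(u)<\theta/2\}.$$

The probability that $(X,X')$ follows a given path of $(Y,Y')$ up to time $u$ equals the probability of that path for $(Y,Y')$, multiplied by $\prod_{v<u}\psi(v)_+$. Hence, coordinatewise,

$$E\big[\ell(Y(u),Y'(u));\,\rho\ge u\big]\le(2/\theta)^u\lambda(u). \tag{12}$$

Let $d=\sum_{k\ne j}a_{jk}|Y_k-Y'_k|$. Inertia gives $\psi\ge\theta-d$, so

$$\ell_j(Y,Y')=a_{jj}+d-|\psi|\ge2\theta-2\psi_+ .$$

At time $\rho$, this exceeds $\theta$. By (12) and (11),

$$P(\rho<n)\le\sum_{u<n}\theta^{-1}(2/\theta)^u\lambda_j(u)\le2^{n-1}\theta^{-n}\Lambda_j(n). \tag{13}$$

We next measure how far the path $Y\to X\to X'\to Y'$ is from being a shortest path in the cube. Define

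$$\Xi_k=|Y_k-X_k|+|X_k-X'_k|+|X'_k-Y'_k|-|Y_k-Y'_k|\ge0 .$$

Then $\Xi(0)=0$ and $\Xi_j=2\cdot\mathbb 1\{(X_j,X'_j)=(0,1)\}$. With all states evaluated at time $u$, put

$$F_k=|f_k(Y)-f_k(X)|+|f_k(X)-f_k(X')|+|f_k(X')-f_k(Y')|-|f_k(Y)-f_k(Y')| .$$

Bounding the first three terms by $d_{a_k}$ gives

$$F_k\le(A\Xi(u))_k+\ell_k(Y(u),Y'(u)).$$

For $k\ne j$, the conditional mean of $\Xi_k(u+1)$ given the past is exactly $F_k$. For $k=j$, it is $2(f_j(X')-f_j(X))_+$. On $\{\rho>u\}$, this is at most $F_j$, because $\psi(u)>0$ and $|a|+|b|+|c|-(a+b+c)\ge2(-b)_+$.

Let $\xi(u)=E[\Xi(u);\rho\ge u]$. These bounds and (12) give

$$\xi(u+1)\le A\xi(u)+(2/\theta)^u\lambda(u).$$

It follows that $\xi(u)\le(2/\theta)^{u-1}\Lambda(u)$. By (11), $\xi_j(u)\le2^{u-1}\theta^{-n}\Lambda_j(n)$ for $1\le u\le n$. Using (13), the probability that $(X_j,X'_j)$ reaches $(0,1)$ by time $n$ is at most

$$P(\rho<n)+\frac12\sum_{u=1}^n\xi_j(u)\le(2/\theta)^n\Lambda_j(n).$$

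The case of initial values $(0,1)$ is symmetric.

For a general pair, condition on the history up to the first time $v$ at which $D_j(v)=1$. If $v<n$, the bound just proved shows that the conditional probability of a sign reversal is at most $(2/\theta)^n$ times the conditional mean of

$$\sum_{u=v}^{n-1}\big[A^{n-1-u}\ell(X(u),X'(u))\big]_j .$$

Extending the sum to all $u<n$ and taking expectations proves the lemma. ■

### C. Proof of Proposition 2

We first show that the weights $wA^s$ change slowly for large $s$. Let $\mathcal L$ be the set of nodes that fail the inertia condition in (2). Every node in $\mathcal L$ satisfies the leakage condition.

*Lemma 2:* For a network in $\mathcal N_p(1,\theta)$, a weight vector $w$, and integers $J\ge1$ and $s\ge J^3$,

$$\|wA^{s+1}-wA^s\|_1\le\frac5{\theta J},\qquad (wA^s)(\mathcal L)\le\frac5{\theta^2J}.$$

*Proof:* For every weight vector $y$, leakage gives

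$$\theta\,y(\mathcal L)\le\|y\|_1-\|yA\|_1. \tag{14}$$

Thus the second claim follows from the first. Put $n=J^2$. For some $b<J$, the vector $y=wA^{bn}$ satisfies $\|y\|_1-\|yA^n\|_1\le1/J$.

Let $\tilde A$ be $A$ with its rows in $\mathcal L$ replaced by those of the identity matrix. Telescoping and (14) give, for $u\le n$,

$$\|yA^u-y\tilde A^u\|_1\le2\sum_{k<u}(yA^k)(\mathcal L)\le\frac2{\theta J}.$$

We can write $\tilde A=\theta I+(1-\theta)Q$ with $Q$ substochastic. Then $\tilde A^n=\sum_kb_n(k)Q^k$, where $b_n$ is the $\mathrm{Bin}(n,1-\theta)$ mass function. Since $b_{n-1}(k)/b_n(k)=(n-k)/(n\theta)$,

$$\|y\tilde A^n-y\tilde A^{n-1}\|_1\le E\left|1-\frac{\mathrm{Bin}(n,\theta)}{n\theta}\right|\le\frac1{\sqrt{n\theta}}\le\frac1{\theta J}.$$

Hence $\|yA^n-yA^{n-1}\|_1\le5/(\theta J)$. Further multiplication by $A$ does not increase this norm. ■

*Choice of constants.* Let $L=\lceil\eta^{-2}\rceil$ and $n_1=1$, and define

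$$M_k=\lceil(2/\theta)^{n_k}/\eta\rceil,\qquad r_k=(M_k+1)n_k+W,\qquad n_{k+1}=\lceil2\pi r_k/\eta^2\rceil .$$

Set $J=\lceil5r_L/(\theta^2\eta)\rceil$ and $S_*=J^3+r_L$. Fix $S,N\ge S_*$, and let $\nu=wA^S$. Then $r_L\le\eta N$, and Lemma 2 gives

$$\nu(\mathcal L)\le\eta,\qquad \|wA^{S-u}-\nu\|_1\le\eta\quad(0\le u\le r_L). \tag{15}$$

*Choice of a time scale.* Consider the frequencies $\omega\in\frac{2\pi}N\mathbb Z\cap(-\pi,\pi]$, and give $\omega$ the mass

$$\sum_j\nu_j\,E_\mu\Big|\frac1N\sum_{t<N}X_j(t)e^{-\mathrm i\omega t}\Big|^2 .$$

By Parseval's identity, the total mass is at most one. The $L$ bands

$$\eta/r_k<|\omega|\le2\pi/(\eta n_k),\qquad 1\le k\le L,$$

are disjoint, so one of them has mass at most $\eta^2$. Write $n,M,r$ for its parameters.

Let $V(t)=\frac1n\sum_{s=0}^{n-1}X((t+s)\bmod N)$. The filter taking $X$ to $V(\cdot+u)-V(\cdot)$ has a multiplier of modulus at most

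$$\min(2,u|\omega|)\,\min\big(1,\pi/(n|\omega|)\big).$$

For $0\le u\le r$, this is at most $\eta$ outside the chosen band and at most $2$ inside it. Parseval's identity and the Cauchy–Schwarz inequality give

$$\frac1N\sum_{t<N}E_\mu\,d_\nu(V(t+u),V(t))\le\sqrt5\,\eta\qquad(0\le u\le r). \tag{16}$$

*Disagreements are visible in time averages.* Let $(Y,Y')$ be a coupled pair started at arbitrary states $(x,x')$, with disagreement vector $D$. For $0\le b<M$, let $\bar Y_b$ and $\bar Y'_b$ be its averages over $[bn,(b+1)n)$. Let $\chi_b(j)$ be the probability that $Y_j-Y'_j$ takes both signs in that interval, and put

$$\Lambda_b=A^nED(bn)-ED((b+1)n)\ge0 .$$

Telescoping gives $\sum_{b<M}wA^{S-(b+1)n}\Lambda_b\le wA^SD(0)\le1$. By (15) and Lemma 1,

$$\frac1M\sum_{b<M}\nu\chi_b\le2\eta+\frac{(2/\theta)^n}M\sum_{b<M}wA^{S-(b+1)n}\Lambda_b\le3\eta .$$

For every $u<Mn$, (3) and (15) also give

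$$\Delta_{w,S}(x,x')\le wA^{S-u}ED(u)\le\eta+\nu ED(u).$$

If $Y_j-Y'_j$ does not take both signs in interval $b$, the average of $D_j$ there equals $|\bar Y_{b,j}-\bar Y'_{b,j}|$. Averaging over $u<Mn$ therefore yields

$$\Delta_{w,S}(x,x')\le4\eta+\frac1M\sum_{b<M}E\,d_\nu(\bar Y_b,\bar Y'_b). \tag{17}$$

*Conclusion.* Suppose that $n\le t\le N-Mn-W$, so that no index below wraps around. Apply (17) to $(x,x')=(X(t),X(t+v))$, using fresh uniform variables. The vector $V(t-n)$ is $\mathcal F_t$-measurable, and

$$d_\nu(\bar Y_b,\bar Y'_b)\le d_\nu(\bar Y_b,V(t-n))+d_\nu(\bar Y'_b,V(t-n)).$$

Each term on the right involves only one member of the pair. By the Markov property, their expectations are

$$E_\mu d_\nu(V(t+bn),V(t-n))\qquad\text{and}\qquad E_\mu d_\nu(V(t+v+bn),V(t-n)).$$

Both shifts are at most $r$, so (16) applies after summing over $t$. There are at most $r\le\eta N$ excluded values of $t$, and each contributes at most one. The average in the proposition is thus at most $(4+2\sqrt5+1)\eta\le10\eta$. ■

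### D. Proof of Theorem 3

In each part, we bound the average risk under a prior on networks, for every horizon up to the stated one.

*Part (a).* Let $\mu$ be uniform, and let $J$ be uniform on $\{2,\dots,p\}$. Set

$$f_1(x)=\theta x_1+(1-\theta)\Big(\frac14+\frac{x_J}2\Big),\qquad f_j(x)=\theta x_j+\frac{1-\theta}2\quad(j\ge2).$$

Every transition of node 1 has probability at least $(1-\theta)/4$. The posterior probabilities $\pi_j$ of $J$ at time $t$ are therefore at most $(4/(1-\theta))^t/(p-1)$. This is at most $1/2$ for $t\le c\log p$.

The posterior is determined by $X(0),\dots,X(t-1)$ and $X_1(t)$. Given these, distinct nodes $j,k\ge2$ differ at time $t$ with probability at least $(1-\theta)/2$. The expected posterior variance of $f_1(X(t))$ is thus

$$\frac{(1-\theta)^2}8\,E\sum_{j\ne k}\pi_j\pi_k\mathbb 1\{X_j(t)\ne X_k(t)\}\ge\frac{(1-\theta)^3}{32}.$$

*Part (b).* We construct a network that reads the current time from its own state for exponentially many steps. Let $\alpha=(\kappa-\theta)/(1-\theta)>1$. Every rule has the form

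$$f_i(x)=\theta x_i+(1-\theta)\big(\tfrac12+g_i(x)\big),$$

where $|g_i|\le1/4$, $g_i$ does not depend on $x_i$, and $\sum_j\max_x|\partial_jg_i(x)|\le\alpha$. Every such network lies in $\mathcal N_p(\kappa,\theta)$.

Choose an integer $d\ge2$ so large that $\beta=\alpha^{1-d}/4$ and $\bar u=d/(1-\theta)$ satisfy $5\beta\le1/(32\bar u^2)$. There are $m=\lfloor(p-1)/(dn)\rfloor$ channels. Each has $d$ stages of $n$ nodes, where $n$ is a constant chosen below. There is also one output node, and any remaining nodes have $g_i=0$.

Let $y_{c,k}(x)$ be the average of stage $k$ in channel $c$, minus $1/2$. For $k\ge2$, the nodes of this stage take $g_i$ to be $\alpha y_{c,k-1}(x)$, clipped to $[-1/4,1/4]$. Write $y(x)=(y_{c,d}(x))_{c\in[m]}$ and $\|y\|=\frac1m\sum_c|y_c|$. Put $\epsilon_0=(1-\theta)^2\beta^2/2$, and fix $T\le\epsilon_0e^{m\beta^2/2}$.

First consider an open-loop system driven by signs $\sigma_c(t)\in\{\pm1\}$, for $0\le c\le m$ and $t\in\mathbb Z$. At time $t$, the first stage of channel $c$ uses $g_i=\beta\sigma_c(t)$, and the output node uses $g_i=\beta\sigma_0(t)$. Let $\phi_k$ be the $k$-fold convolution of the geometric mass function $(1-\theta)\theta^{u-1}$, $u\ge1$. Define

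$$\bar y_{c,k}(t)=\beta\alpha^{k-1}\sum_{u\ge1}\phi_k(u)\sigma_c(t-u),\qquad \bar y(t)=(\bar y_{c,d}(t))_{c\in[m]}.$$

These values solve the noiseless recursion for the stage averages, and they never trigger the clipping. Initialize the channel nodes independently with means $\frac12+\bar y_{c,k}(0)$, and all other nodes at zero.

The errors $e_k(t)=E|y_{c,k}(X(t))-\bar y_{c,k}(t)|$ satisfy $e_k(0)\le1/(2\sqrt n)$ and

$$e_k(t+1)\le\theta e_k(t)+(1-\theta)\alpha e_{k-1}(t)+\frac1{2\sqrt n},\qquad e_0=0 .$$

Thus we can choose $n=n(\kappa,\theta)$ so that $\sup_te_d(t)\le\beta/2$ for all signs. The channels are independent in open loop, so Hoeffding's inequality gives

$$P\big(\|y(X(t))-\bar y(t)\|>\beta\ \text{for some } t<T\big)\le Te^{-m\beta^2/2}\le\epsilon_0. \tag{18}$$

We next choose $\sigma_1,\dots,\sigma_m$ so that

$$\|\bar y(t)-\bar y(s)\|\ge4\beta\qquad(0\le s<t<T). \tag{19}$$

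The distribution $\phi_d$ has mean $\bar u$. By Markov's inequality, $\phi_d(u)\ge1/(4\bar u)$ for some $u\le2\bar u$. Stepping down from $u$ by $t-s$ leaves the support within $2\bar u$ steps. Hence

$$\max_v|\phi_d(t-v)-\phi_d(s-v)|\ge1/(8\bar u^2).$$

For independent uniform signs, Jensen's inequality now gives $E|\bar y_{c,d}(t)-\bar y_{c,d}(s)|\ge1/(32\bar u^2)\ge5\beta$. These absolute differences lie in $[0,1/2]$ and are independent over $c$. Therefore (19) fails with probability at most $T^2e^{-8m\beta^2}<1$. Fix signs for which it holds.

We now close the loop. For $0\le c\le m$, replace the input $\beta\sigma_c(t)$ by $G_c(y(x))$, where

$$G_c(y)=\sum_{s=0}^{T-1}\sigma_c(s)\min\big\{\beta,\ (2\beta-\|y-\bar y(s)\|)_+\big\}.$$

By (19), at most one summand is nonzero at any point. Each summand is $1$-Lipschitz. If $y$ and $y'$ activate different summands $s$ and $t$, then

$$|G_c(y)-G_c(y')|\le4\beta-\|y-\bar y(s)\|-\|y'-\bar y(t)\|\le\|y-y'\| .$$

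So $G_c$ is $1$-Lipschitz. Flipping one of the $mn$ last-stage nodes moves $y$ by $1/(mn)$, and hence $G_c(y(x))$ has total influence at most one. The closed-loop network thus belongs to $\mathcal N_p(\kappa,\theta)$.

Drive both systems with the same uniform variables. Outside the event in (18), their states and transition probabilities agree at all times $t<T$. Finally, let the $\sigma_0(t)$ be independent uniform signs. In open loop, $\sigma_0(t)$ is independent of $X(0),\dots,X(t)$, so every estimator has risk at least $(1-\theta)^2\beta^2=2\epsilon_0$ at the output node. By (18), its risk in closed loop is at least $\epsilon_0$. Since $m=\Theta(p)$, part (b) follows.

*Part (c).* For large $p$, choose distinct primes $n_1,\dots,n_k$ in $[p/2k,(p-1)/k]$. Form directed cycles of these lengths, in which each node copies its predecessor. Reserve one output node, and give any remaining nodes constant rules.

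Initialize the cycle of length $n_c$ with a word whose distinct cyclic shifts are at Hamming distance at least $n_c/4$. Such words exist for large $n_c$, since by McDiarmid's inequality a uniform word fails with probability at most $n_ce^{-n_c/32}$. Give each node of that cycle the weight $1/(kn_c)$, and let $w$ be the resulting weight vector.

By the Chinese remainder theorem, the joint states $x(t)$ of the cycles, for $0\le t<\prod_cn_c$, are at pairwise $d_w$-distance at least $1/(4k)$. Give the output node the rule

$$\frac12+\sum_{0\le t<\prod_cn_c}\sigma(t)\Big(\frac1{8k}-d_w(x,x(t))\Big)_+,$$

with independent uniform signs $\sigma(t)$. As in part (b), this rule is $w$-Lipschitz, so the network lies in $\mathcal N_p(1,0)$. At time $t$, its value is $\frac12+\sigma(t)/(8k)$, and $\sigma(t)$ is independent of the observations so far. Every estimator therefore has risk at least $1/(64k^2)$ for all $T\le\prod_cn_c$. Since $\prod_cn_c\ge(p/2k)^k$, this proves part (c). ■
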